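# The median in a stream: A short impossibility proof with sorted data

Claude

*Autonomous unpublished manuscript*

## Abstract

Černý proved that the sample median cannot be computed from a data stream in memory polynomial in the bit size of a data point and in the logarithm of the number of observations. We give a one-paragraph proof of this theorem. It rests on the pigeonhole principle and on the fact that the median of a sorted list is its middle entry. It needs neither Kolmogorov complexity nor communication complexity. It also dispenses with the step common to the usual proofs, in which the data are padded with extreme values to move a chosen observation to the middle. As a by-product, the theorem holds even for algorithms that are required to work only on sorted data. The same construction covers every quantile of level $0<\alpha<1$.

## 1 Introduction

A stream algorithm sees each observation once and has room for only a short summary of the past. Such a summary is enough for the mean and the variance. The main theorem of Černý [1, Theorem 3.2] says that it is not enough for the median. This paper asks *how little is needed to prove that theorem*.

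Linear lower bounds for the one-pass median go back to Munro and Paterson [5], who studied algorithms that store and compare data points. For algorithms with arbitrary memory contents, see for example [2] and [4, Lemma 19]. The proof in [1] encodes an incompressible string as a dataset and builds a program that recovers the string from the memory of the algorithm. Gidney [2] gives an elementary argument that recovers the data from a saved memory state.

The simplest complete proof known to us is the folklore reduction from the communication problem INDEX. We know it from lectures of A. McGregor; see [3] for lower bounds of this type. Bits $x_1,\dots,x_n$ are streamed as the numbers $2j+x_j$. To extract $x_i$, one appends $n-i$ zeros and $i-1$ copies of $2n+2$, and verifies by counting ranks that the median has become $2i+x_i$. For deterministic algorithms, the lower bound for INDEX is just the pigeonhole principle. So this proof has three parts: an encoding, a pigeonhole step, and a padding construction with its rank count. The same padding is used in [1].

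We remove the third part. *On sorted data, the running median replays the stream at half speed*: the $i$-th observation is the correct answer at time $2i-1$. To extract an observation, it therefore suffices to end the stream at the right moment. Nothing is appended and nothing has to be reordered. The conclusion is also stronger, since it applies to sorted streams, which the padded ones in general are not.

The remaining ingredients are borrowed. Separating two prefixes by a common continuation is the Myhill–Nerode method [6], and applying it to the middle symbol of a word is a textbook exercise. Storing a bit as a unit perturbation of a number comes from the INDEX reduction, and the data in [1] are also sorted before they are padded. Our contribution is only the observation that a sorted stream needs no padding. We have not seen it in the literature, although something so elementary may have been noticed before.

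## 2 Computational model for one-dimensional data in a stream

We use the model of [1, Section 2] with dimension $p=1$. A *stream algorithm* $M$ is a deterministic Turing machine with the following restrictions.

(i) It obtains rational numbers $a_1,\dots,a_m$ one at a time, by the instruction GetDataPoint, and cannot read them again. The length $m$ is not announced; call number $m+1$ returns EndOfData.

(ii) It uses $O((L+\log m)^k)$ bits of memory, where $L$ is the largest bit size of a data point and $k$ is a constant.

Since $k$ is arbitrary, (ii) covers both forms of the memory bound in [1], namely $O(L\log^k m)$ and $O((L\log m)^k)$. A statistic is *computable in stream* if some stream algorithm outputs it on every dataset.

The *configuration after $t$ points* consists of the work tape, its head position and the internal state just before call number $t+1$. The output is determined by this configuration and the unread data. The stream might end at this call, so (ii) applies with $m=t$. If the points are integers between $1$ and $t+1$, then $L=O(\log t)$, and hence

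$$\text{the number of possible configurations after } t \text{ points is at most } 2^{O(\log^k t)}=2^{o(t)}. \tag{1}$$

## 3 Negative results based on sorted streams

### 3.1 The main negative result: The median is not computable in stream

**Theorem 3.1.** *No stream algorithm computes the sample median, even if the data are promised to be positive integers in nondecreasing order.*

*Proof.* Suppose that $M$ does. In the sequence $1,2,3,\dots$, add $0$ or $1$ to each of the entries in positions $n+1,\dots,2n$. This gives $2^n$ nondecreasing sequences. For large $n$, by (1), two of them, $a$ and $b$, lead to the same configuration after $2n$ points. They agree from then on, so $M$ gives the same output on $(a_1,\dots,a_m)$ and $(b_1,\dots,b_m)$ for every $m\ge 2n$. Choose $i$ with $a_i\ne b_i$ and put $m=2i-1$. Then $m>2n$, because $i>n$. But the two medians are the middle entries $a_i$ and $b_i$, a contradiction. $\square$

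**Remark 1.** The proof shows that all $2^n$ configurations must be distinct, so the memory needed is at least linear in the number of observations. Only medians of an odd number of points occur, so the convention for even sample sizes is irrelevant.

### 3.2 Other quantiles

It is noted in [1] that the theorem extends to other quantiles. We prove this for $0<\alpha<1$; the minimum and the maximum are clearly computable in stream.

There are several definitions of the sample $\alpha$-quantile, and we treat them together. The quantile of $m$ points is the value at a position $h(m)\in[1,m]$ of the sorted sample, with linear interpolation at non-integer positions. We assume only that

$$h(m)/m\to\alpha \quad\text{and}\quad h(m+1)\le h(m)+1. \tag{2}$$

The common choices $h(m)=\lceil\alpha m\rceil$ and $h(m)=1+\alpha(m-1)$ satisfy (2).

**Proposition 3.2.** *Let $0<\alpha<1$. No stream algorithm computes the sample $\alpha$-quantile, even for positive integers in nondecreasing order.*

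*Proof.* Suppose that $M$ does. In the sequence $1,2,3,\dots$, add $0$ or $1$ to each of the entries in positions $\lceil h(n)\rceil+1,\dots,n$. This gives $2^{(1-\alpha+o(1))n}$ nondecreasing sequences. For large $n$, by (1), two of them, $a$ and $b$, lead to the same configuration after $n$ points. Hence they yield the same output at every length $m\ge n$.

Let $i$ be the first position where they differ, so that $h(n)\le i-1$. Since $h(m)\to\infty$, there is a least $m>n$ with $h(m)>i-1$. By (2), the number $\gamma:=h(m)-(i-1)$ lies in $(0,1]$. At length $m$ the two quantiles are

$$(1-\gamma)a_{i-1}+\gamma a_i \quad\text{and}\quad (1-\gamma)b_{i-1}+\gamma b_i .$$

Their difference is $\gamma(a_i-b_i)\neq0$, a contradiction. $\square$

### 3.3 Remark: Streams of known length

The model of [1] does not reveal the length in advance. If it did, sorted data would be easy, but the median of general data would remain out of reach.

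To see this, announce the length $4n-1$ in the proof of Theorem 3.1. After the first $2i-1$ points, fill the remaining $4n-2i$ places with pairs $0,4n$. Such pairs do not change the median. The memory is still $O(\log^k n)$ bits, so the same contradiction follows.

## 4 Conclusions

The theorem of [1] follows from a single property of the median. In a sorted stream, each observation in the more recent half may still turn out to be the middle one, so the algorithm has to remember all of them. The obstacle is therefore present even when no sorting is needed, and even when every observation is known beforehand up to one bit.
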